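# On the Verification of Neural ODEs at the Rate of Their Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cost of verifying an analytic Neural ODE over a long horizon is governed by the number of its distinguishable trajectories, and not by the Lipschitz constant of its flow. We introduce *Entropic Lagrangian Reachability* (ELR), a deterministic algorithm that covers the surface of the initial ball with curved caps built from simulations alone. In every fixed dimension, ELR computes conservative and arbitrarily tight reachset radii up to time $T$ at cost $e^{(h+o(1))T}$, where $h$ is the topological entropy. Every zero-entropy model is therefore verifiable at subexponential cost, however sensitive it is to its initial state. For models with polynomially many distinguishable trajectories, the cost is $\exp(O(\sqrt{T\log T}))$. The first rate is optimal among randomized algorithms that use simulations of limited accuracy. The second is optimal, up to logarithms in the exponent, under the Exponential Time Hypothesis.

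## 1 Introduction

A Neural ODE (Chen et al. 2018) is verified by enclosing every state that it can reach from a ball of initial states. Gruenbacher et al. (2021) proposed Stochastic Lagrangian Reachability (SLR) for this task. SLR samples the surface of the ball and surrounds each sample with a spherical cap whose radius is inversely proportional to a Lipschitz constant $\lambda$ of the flow. Its aim is a tight enclosure at an arbitrary time horizon.

The horizon enters its cost through $\lambda$. In dimension $n$, the explicit sample bound for SLR is of order $\lambda^{n-1}$, and a single saddle can make $\lambda$ exponential in $T$. Consider the network
$$\partial_t x_i=-x_i+2\tanh x_i,\qquad i=1,\dots,n, \tag{1}$$
started in the unit ball. Every trajectory converges to an equilibrium, yet $\lambda\ge e^T$.

This raises the question of which property of a model makes long-horizon verification expensive. We show that exponential cost requires chaos, in the sense of positive topological entropy. Initial states whose trajectories stay together form sets that may be exponentially thin and curved. We construct caps that follow these sets, and need about one cap per distinguishable trajectory.

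**Summary of results.** Our contributions are as follows.

- We give a polynomial-time construction of analytic charts covering the set where a polynomial map is small (Theorem 1).
- We use it to compute tight radii deterministically, without gradients or interval arithmetic (Theorem 2).
- We bound the cost by $e^{(h+o(1))T}$. For (1), the bound is $\exp(O(\sqrt{T\log T}))$, compared with $e^{(n-1)T}$ for SLR (Theorem 3).
- We prove lower bounds for both rates, and show that no such simulation bound holds for ReLU networks (Theorems 4 and 5, Proposition 6).

## 2 Related Work

**Reachability from simulations.** SLR, GoTube (Gruenbacher et al. 2022) and discrepancy methods (Duggirala, Mitra, and Viswanathan 2013) use round neighborhoods whose size is set by sensitivity. Liu et al. (2026) prove lower bounds exponential in $nT$ for independent sampling. Adaptive methods lie outside their scope. Taylor models (Chen, Ábrahám, and Sankaranarayanan 2013) represent curved images and can be combined with splitting the initial set into boxes (Wittig et al. 2015). We know of no entropy bound on the cost of these methods.

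**Entropy and complexity.** Liberzon and Mitra (2018) use entropy to characterize data rates for state estimation. Their explicit algorithms work at a rate set by a Lipschitz constant. Everett (2026) shows that, for efficiently discretizable systems, exponential hardness of certain reachability problems forces positive entropy. Bounded-time reachability is NP-complete for piecewise-affine models in fixed dimension (Bazille et al. 2016; Bournez, Cohen, and Wurm 2026).

**Smooth parametrization.** Our outer loop follows the scheme of Yomdin (1987) and Gromov (1987): approximate by a polynomial, restrict to the preimage of a small box, and reparametrize. The form of our cap count is that of the local-entropy bound for analytic maps. Yomdin (1991) proved that bound in dimension two. Binyamini and Novikov (2019), building on Burguet, Liao, and Yang (2015), proved it in general. We do not claim it as new. Yomdin (2015) surveys these methods and their possible computational uses.

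Those results assert that good charts exist. Our contribution is to find charts in polynomial time each, from approximate trajectory values, and to determine the resulting complexity of verification. Theorem 1 is an elementary, effective relative of Yomdin's analytic parametrizations and of the complex cells of Binyamini and Novikov. From the latter we take the idea of complexifying a cylindrical decomposition (Collins 1975).

## 3 Setup

The dimension $n\ge2$ is fixed, and $d=n-1$. In Theorems 1–3, the constants $C$ and the polynomials $\mathrm{poly}$ depend only on $n$. We write $|\cdot|$ for the maximum norm, $Q=[-1,1]^d$, and $D_r=\{z\in\mathbb C^d:|z|\le r\}$.

**Neural ODE.** We consider
$$\partial_t x=f(t,x),\qquad x(0)\in\mathcal B_0,$$
where $\mathcal B_0$ is the Euclidean ball with center $x_0$ and radius $\delta_0$. The flow from time $0$ to time $t$ is $\chi^t$. The polar-coordinate map $x(\varphi)$ is entire and maps both $\mathbb R^d$ and $[-4,4]^d$ onto the surface $\mathcal B_0^S$.

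**Assumption A.** At all $(t,z)$ with $z\in\mathbb C^n$ within distance $1$ of $\chi^t(\mathcal B_0)$, the field is piecewise continuous in $t$, holomorphic in $z$, and real for real $z$. There it satisfies $\|\partial_zf\|\le\Lambda$ in the induced norm. The number $\Lambda$ is known, and $\Gamma:=\Lambda T\ge2$.

The distance $1$ is a choice of units. For example, $f(x)=Ax+V\tanh(Wx+c)$ is holomorphic for $|\operatorname{Im}x|\le\pi/(4\|W\|)$, with $\Lambda=\|A\|+2\|V\|\|W\|$. After rescaling, the assumption holds for every autonomous real-analytic field on $\mathbb R^n$ whose trajectories from $\mathcal B_0$ stay in a bounded set. This includes deep sigmoid, softplus and GELU networks, also in closed loop with an analytic plant.

**Simulation.** A simulation returns $\chi^t(x(\varphi))$ or $\chi^t(x_0)$ to a requested accuracy.

**Tight radius.** As in SLR, given a metric $M\succ0$, we seek
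$$\delta^\star(t)=\max_{x\in\mathcal B_0}\|\chi^t(x)-\chi^t(x_0)\|_M .$$
The maximum is attained on $\mathcal B_0^S$ because $\chi^t$ is an open map. For $\mu>1$, a radius $\delta$ is *$\mu$-tight* if $\delta^\star\le\delta\le\mu\delta^\star$.

**Definition 1 (Entropy).** Let $N_T(\rho)$ be the least number of trajectories from $\mathcal B_0^S$ such that every trajectory from $\mathcal B_0^S$ stays within $\rho$ of one of them throughout $[0,T]$. Following Bowen (1971), put
$$h=\lim_{\rho\to0}\limsup_{T\to\infty}\frac1T\log N_T(\rho).$$

For an autonomous system, $h$ is at most the topological entropy of any compact forward-invariant set containing $\mathcal B_0$.

**Definition 2 (Chart).** A chart is a holomorphic map $D_2\to\mathbb C^d$ that is real at real points.

The *size* of a rational polynomial map is the maximum of its degree and the bit lengths of its numerators and of a common denominator.

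## 4 Main Results

We first construct charts for polynomials, then turn them into safety regions for the flow. We then derive the convergence rate and the lower bounds.

### Chart Computation

**Theorem 1 (Charts for Sublevel Sets).** Let $P:\mathbb R^d\to\mathbb R^n$ be a polynomial map of size at most $K$. In time $\mathrm{poly}(K)$ one can list $\mathrm{poly}(K)$ charts $\psi:D_2\to D_4$ such that
$$|P\circ\psi|\le7\ \text{ on }D_2,\qquad \{u\in Q:|P(u)|\le1\}\subseteq\bigcup_\psi\psi(Q).$$
Each chart can be evaluated at real points to $p$ bits in time $\mathrm{poly}(K,p)$.

Appendix A gives the complete proof. *Proof sketch:* We decompose the cube cylindrically, cutting each fiber at the real parts of all complex roots. Differences of roots have no zeros and lie between $2^{-\mathrm{poly}(K)}$ and $2^{\mathrm{poly}(K)}$ in modulus. A polynomial subdivision therefore makes them almost constant. Thin neighborhoods of the cuts are covered by slightly translated charts.

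The Lipschitz constant of $P$ may be exponential in $K$, but only its logarithm enters the number of charts.

### Entropic Lagrangian Reachability

ELR has one integer parameter $b\ge6$. Put
$$\rho=2^{-b},\quad \rho'=\rho/16,\quad \kappa=16^{-n},\quad k=\lceil2\Gamma/b\rceil,\quad t_j=\min\{jb/(2\Lambda),\,T\}.$$

**Definition 3 (Curved Cap).** A cap of level $j$ is a chart $\sigma$ such that $\chi^{t_i}\circ x\circ\sigma$ is holomorphic on $D_2$, with image of diameter at most $\rho$, for $i=0,\dots,j$.

**Algorithm 1: Entropic Lagrangian Reachability**

1. Let $\mathcal C_0$ be a grid of affine caps of level $0$ whose images $\sigma(Q)$ cover $[-4,4]^d$.
2. For $j=0,\dots,k-1$, each $\sigma\in\mathcal C_j$, and each of the $\kappa^{-d}$ maps $\theta(u)=u_0+\kappa u$ whose images tile $Q$:
   - Simulate $\chi^{t_{j+1}}\circ x\circ\sigma\circ\theta$ on the grid $\{-1+2i/b:0\le i\le b\}^d$, with total error at most $16^{-nb}$.
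   - Let $P$ be the tensor-product interpolant of these values.
   - For each $c\in\rho'\mathbb Z^n$ with $|c-P(0)|\le2$, apply Theorem 1 to $(P-c)/\rho'$. For each resulting $\psi$, add $\sigma\circ\theta\circ\psi$ to $\mathcal C_{j+1}$ with *label* $c$.
3. Return $\mathcal C_k$.

**Theorem 2 (Conservativeness and Cost).** Under Assumption A, Algorithm 1 creates at most
$$W_b=(1+\delta_0)^n\,N_T(2^{-b})\,\exp\!\Big(Cb+C\,\Gamma\,\frac{\log b}{b}\Big) \tag{2}$$
caps and uses at most $W_b$ simulations, each of accuracy $2^{-O(b)}$. Moreover:

1. The sets $x(\sigma(Q))$, $\sigma\in\mathcal C_k$, cover $\mathcal B_0^S$.
2. For every $\sigma\in\mathcal C_k$ and $t\le T$, the map $\chi^t\circ x\circ\sigma$ is holomorphic on $D_2$ and stays within $1/2$ of its value at $0$.
3. Given $t\le T$, $M$ and $\mu$, a $\mu$-tight radius is computed with $W_b\cdot\mathrm{poly}(\Gamma,\ell)$ simulations and bit operations in total. Here $\ell$ bounds the bit length of the inputs and of the integer parts of simulated states.

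Appendix B gives the complete proof. *Proof sketch:* A cap may have many children, but only $\mathrm{poly}(b)$ of them share a label. The labels along a branch record the approximate positions of an actual trajectory. The number of label sequences is therefore at most $C^kN_T(\rho)$.

The algorithm does not need to know $N_T$, and its cost is polynomial in $\log(1/(\mu-1))$.

### Convergence Rate for ELR

**Theorem 3 (Convergence Rate).** Let $b=\max\{6,\lceil\sqrt{\Gamma\log\Gamma}\,\rceil\}$. Then
$$W_b\le(1+\delta_0)^n\,N_T(2^{-b})\,\exp\big(C\sqrt{\Gamma\log\Gamma}\big). \tag{3}$$
For a fixed system that satisfies Assumption A with the same $\Lambda$ for all $T$,
$$W_b\le e^{(h+o(1))T}.$$
If also $N_T(\rho)\le(T/\rho)^{O(1)}$, then $W_b\le\exp(O(\sqrt{T\log T}))$.

Appendix C gives the complete proof. *Proof sketch:* Caps built at a fixed resolution control $N_T$ at every finer resolution. Letting $b$ grow like $\sqrt{T\log T}$ thus costs only a subexponential factor.

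For bounded autonomous systems, the variational principle gives $h=0$ whenever every recurrent point is stationary or periodic. This covers all planar systems, all gradient systems, and all systems with a strict Lyapunov function, such as symmetric Hopfield networks.

In example (1), each coordinate evolves by a bounded, order-preserving scalar flow. The sum of a coordinate over integer times, known up to $O(\rho)$, therefore determines its whole trajectory up to $O(\rho)$. Hence $N_T(\rho)\le(CT/\rho)^n$, and the last bound of Theorem 3 applies.

In general, $N_T(\rho)\le C(1+\delta_0\lambda/\rho)^{n-1}$, where $\lambda$ is the largest true Lipschitz constant of $\chi^t$ on $\mathcal B_0^S$ for $t\le T$. Thus (3) is never worse than this Lipschitz rate by more than a subexponential factor.

### Optimality of the Rate

Randomization cannot lower the exponent $h$. Every analytic system gives rise to hard instances with essentially its own entropy.

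**Theorem 4 (The Entropy Term).** Let $g$ be autonomous, satisfy Assumption A uniformly in $T$, and keep $\mathcal B_0$ in a bounded set. Let $h_g$ be defined as in Definition 1, using all trajectories from $\mathcal B_0$. For all $\eta>0$ and $\mu>1$ there is $c>0$ such that, for infinitely many $T$, some family of systems on $\mathbb R^{n+1}$ has the following properties.

1. Its horizon is $T'\le(1+\eta)T$, and Assumption A holds with a constant independent of $T$.
2. For every fixed $\rho$, its members satisfy $N_{T'}(\rho)=O(e^{(h_g+\eta)T})$.
3. Suppose an algorithm accesses the system only through simulations of accuracy $e^{-cT}$. If it estimates the final Euclidean radius within a factor $\mu$, or within additive error $1$, with probability $2/3$ on every member, then it needs $\Omega(e^{(h_g-\eta)T})$ simulations.

Appendix D gives the complete proof. *Proof sketch:* One extra coordinate is contracted, damped according to the distance from a secret trajectory of $g$, and expanded again. It remains invisible unless a simulation follows the secret trajectory.

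With a large constant $b$, ELR achieves additive error $1$ on these families using $O(e^{(h_g+2\eta)T})$ simulations of constant accuracy.

The subexponential factor in (3) is also needed, even when the field is given explicitly.

**Theorem 5 (The Square-Root Term).** There is a class of cubic fields on $\mathbb R^5$, with bounded rational coefficients that are piecewise constant in time, for which $\delta_0=1$, $\Lambda=O(1)$, and
$$N_T(\rho)\le(C/\rho)^{10}\qquad\text{for all }\rho\le1 .$$
Under the Exponential Time Hypothesis, no algorithm computes $2$-tight Euclidean radii on this class in time $\exp(o(\sqrt T/\log T))$.

Appendix E gives the complete proof. *Proof sketch:* An arithmetic program of length $m$ can be run at spatial scale $e^{-O(m)}$, taking time $O(m)$ per instruction. We run a program for Subset Sum and magnify only its answer.

By (3), ELR solves this class in time $\exp(O(\sqrt{T\log T}))$. Finally, Assumption A cannot be weakened to Lipschitz continuity.

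**Proposition 6 (ReLU Networks).** There are time-dependent ReLU Neural ODEs with $O(n)$ neurons, bounded weights, horizon $2T+1$ and $N_{2T+1}(\rho)\le(C/\rho)^{2n}$ for all $\rho\le1$, on which finding a $2$-tight radius with probability $2/3$ from simulations alone requires $\Omega(e^{(n-1)T})$ of them, even if they are exact.

The proof is in Appendix D.

### Computational Complexity

A fixed tanh or sigmoid network with rational weights becomes a polynomial ODE when its neuron outputs are added as variables. If its trajectories are bounded, a simulation to $p$ bits takes time polynomial in $T$ and $p$ (Pouly and Graça 2016). For these models, Theorem 3 bounds the total running time.

The branches of Algorithm 1 are independent and can run in parallel. A depth-first traversal computes the radii in polynomial memory.

## 5 Conclusions and Future Work

We showed that analytic Neural ODEs can be verified deterministically at the rate of their topological entropy, and gave lower bounds for both factors in the cost.

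The results concern the horizon in fixed dimension. The constant $C$ grows rapidly with $n$, and we have not implemented ELR. A practical replacement for the cylindrical decomposition is the natural next step. Theorem 4 applies to simulations of limited accuracy. Whether algorithms that read the weights can achieve an exponent below $h$ in general remains open.

## Appendix

### A. Proof of Theorem 1

We use the following standard facts for a fixed number of variables (Basu, Pollack, and Roy 2006). Resultants, discriminants and squarefree parts of integer polynomials have polynomial size and are computable in polynomial time. Approximating real roots and deciding systems of polynomial inequalities also take polynomial time.

**Lemma A1.** Let $g$ be holomorphic on a polydisc with center $\alpha$, with $2^{-s}\le|g|\le2^s$ and $s\ge1$. On the concentric polydisc shrunk by the factor $100s$, we have $|g/g(\alpha)-1|\le1/20$.

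*Proof.* The function $\log(g/g(\alpha))$ vanishes at $\alpha$ and has real part at most $2s$. Apply the Borel–Carathéodory inequality on each complex line through $\alpha$. On the smaller polydisc it bounds the modulus by $4s/(100s-1)\le4/99$. Finally, $e^{4/99}-1<1/20$. ∎

For $\alpha\in(0,1)^d$, put $e_i(\alpha)=\min\{\alpha_i,1-\alpha_i\}$ and
$$\Delta_s(\alpha)=\{\beta\in\mathbb C^d:|\beta_i-\alpha_i|\le e_i(\alpha)/s\text{ for all }i\}.$$

**Lemma A2.** Let $F\in\mathbb Z[u_1,\dots,u_d]$ be nonzero, of size at most $K$. In time $\mathrm{poly}(K)$ one can list at most $q=\mathrm{poly}(K)$ continuous maps $\Psi:(0,1)^d\to\mathbb R^d$ with the following properties. They hold for every $\xi=2^{-m}\le1/(13q)$, with $s=\mathrm{poly}(K,m)$.

(a) For each $u\in Q$ there is $v\in V=\{0,13\xi,\dots,13q\xi\}^d$ such that $u+v\in\Psi([\xi,1-\xi]^d)$ for some $\Psi$.

(b) For $\alpha\in[\xi,1-\xi]^d$, each $\Psi$ extends holomorphically to $\Delta_s(\alpha)$. There $|\Psi|\le3$ and $|F\circ\Psi|\ge2^{-s}$.

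(c) On $[\xi,1-\xi]^d$, each $\Psi$ can be evaluated to $p$ bits in time $\mathrm{poly}(K,m,p)$.

*Proof.* We use induction on $d$. For $d=0$, $F$ is a nonzero integer and the claim is trivial. Write $u=(u',y)$.

*Projection.* Let $\tilde F=(y^2-9)F$ have degree $\nu$ and leading coefficient $a(u')$ in $y$. Where $a\ne0$, denote its roots by $z_1,\dots,z_\nu$. Then
$$H_0:=\operatorname{Res}_z\big(\tilde F(u',z),\tilde F(u',2y-z)\big)=a^{2\nu}\prod_{i,j}(2y-z_i-z_j).$$
Let $H$ be the squarefree part of $H_0$, with leading coefficient $a_H(u')$ in $y$. Put
$$F'=a\cdot a_H\cdot\operatorname{Disc}_yH .$$
This is a nonzero polynomial of size $\mathrm{poly}(K)$.

Where $F'\ne0$, the roots of $H(u',\cdot)$ are simple and are exactly the distinct midpoints $(z_i+z_j)/2$. They include every $z_i$, and in particular $\pm3$. For real $u'$ they also include every $\operatorname{Re}z_i$.

*The maps.* Apply the induction hypothesis to $F'$, and let $\Psi'$ be one of the resulting maps. By (b), $F'\circ\Psi'$ has no zero on $(0,1)^{d-1}$. The real roots of $H(\Psi'(\alpha'),\cdot)$ in $[-3,3]$ are therefore continuous functions
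$$-3=\zeta_0<\zeta_1<\dots<\zeta_r=3,\qquad r<\nu^2 .$$
For $i=1,\dots,r$, list the map
$$\Psi(\alpha',\alpha_d)=\big(\Psi'(\alpha'),\ (1-\alpha_d)\zeta_{i-1}(\alpha')+\alpha_d\zeta_i(\alpha')\big).$$
Take $q$ to be $\nu^2$ times its value in the induction hypothesis.

*Proof of (a).* By induction, $u'+v'=\Psi'(\alpha')$ for some $\Psi'$ and $\alpha'\in[\xi,1-\xi]^{d-1}$. In this fiber, a point of $[-3,3]$ that is not covered with $\alpha_d\in[\xi,1-\xi]$ lies within $6\xi$ of some $\zeta_i$. The $q+1$ points $y+13j\xi$, $0\le j\le q$, lie in $[-1,2]$. Each of the at most $q$ roots excludes at most one of them, so one is covered.

*Proof of (b).* By induction, $|\Psi'|\le3$ and $|F'\circ\Psi'|\ge2^{-s'}$ on $\Delta_{s'}(\alpha')$. Below, $\mathrm{poly}$ means $\mathrm{poly}(K,m)$.

On this polydisc, the three factors of $F'$ and the coefficients of $H$ are at most $2^{\mathrm{poly}}$ in modulus. Hence each factor of $F'$ is at least $2^{-\mathrm{poly}}$. Cauchy's bound shows that the roots of $H$ are at most $2^{\mathrm{poly}}$. The product formula for the discriminant then shows that their pairwise distances are at least $2^{-\mathrm{poly}}$.

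Since the polydisc is simply connected, these roots are single-valued holomorphic branches. On each branch, $\tilde F$ vanishes either identically or on a nowhere dense set. By continuity of roots, the roots of $\tilde F$ are everywhere given by the branches of the first kind.

Using Lemma A1, shrink the polydisc by a polynomial factor so that every difference of two branches stays within relative error $1/20$ of its central value.

By symmetry assume $\alpha_d\le1/2$. Put $\zeta=\zeta_{i-1}$, $g=\zeta_i-\zeta_{i-1}$ and $y=\zeta+\beta_dg$, where $|\beta_d-\alpha_d|\le\alpha_d/20$. A superscript $0$ denotes the value at $\beta=\alpha$.

Let $z$ be any root branch of $\tilde F$, and put $A=|y^0-z^0|$. The number $\operatorname{Re}z^0$ is a real root of $H$, so it does not lie strictly between $\zeta_{i-1}^0$ and $\zeta_i^0$. Therefore
$$A\ge\alpha_dg^0,\qquad|\zeta^0-z^0|\le2A .$$
Since $y-z=(\zeta-z)+\beta_dg$, we obtain
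$$|(y-z)-(y^0-z^0)|\le\frac{2A}{20}+\Big(\big(\tfrac{21}{20}\big)^2-1\Big)\alpha_dg^0\le\frac A4 . \tag{4}$$
Thus $|y-z|\ge\frac34\xi g^0\ge2^{-\mathrm{poly}}$. Multiplying over the roots of $F$ and by $|a|$ gives $|F\circ\Psi|\ge2^{-\mathrm{poly}}$.

Now apply (4) to whichever constant root $\pm3$ is nearer to $y^0$. This gives $|y-y^0|\le(3-|y^0|)/4$, so $|y|\le3$.

*Proof of (c).* By the bounds above, a real error of $2^{-p-\mathrm{poly}}$ in $\Psi'(\alpha')$ moves the roots of $H$ by less than $2^{-p}$. It preserves which roots are real and their order, and $\pm3$ remain roots. We can therefore evaluate $\Psi'$ to that precision and apply univariate root finding. Doing so at $\alpha'=(\frac12,\dots,\frac12)$ also determines $r$, and hence the list of maps. ∎

**Proof of Theorem 1.** Let $F$ be the product of the nonzero components of $P$, with denominators cleared, and apply Lemma A2. Choose $m=\mathrm{poly}(K)$ so large that $13q\xi\le1$ and
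$$|P(z-v)-P(z)|\le1\qquad(z\in D_3,\ v\in V). \tag{5}$$

On $\Delta_s(\alpha)$, all components of $P\circ\Psi$ are at most $2^{\mathrm{poly}(K)}$ in modulus. By (b), the nonzero ones are at least $2^{-\mathrm{poly}(K)}$. Lemma A1 gives $s_1=\mathrm{poly}(K)$ such that they stay within relative error $1/20$ of their central values on $\Delta_{s_1}(\alpha)$.

Cover $[\xi,1-\xi]^d$ by $O(ms_1)^d$ boxes with rational centers $\alpha\in[\xi,1-\xi]^d$ and half-widths $e_i(\alpha)/(2s_1)$. This is possible because each dyadic range of $e_i$ needs $O(s_1)$ intervals. For each box, each $\Psi$ and each $v\in V$, define
$$\psi(w)=\Psi\Big(\big(\alpha_i+\tfrac{e_i(\alpha)}{2s_1}w_i\big)_i\Big)-v .$$
This is a chart with values in $D_4$. Compute $|P(\Psi(\alpha))|$ to within $1$, and keep $\psi$ if the result is at most $4$. By (5), every kept chart satisfies $|P\circ\psi|\le5\cdot\frac{21}{20}+1<7$ on $D_2$.

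Let $u\in Q$ with $|P(u)|\le1$. By (a), $u\in\psi(Q)$ for one of the charts defined above. By (5), $|P(u+v)|\le2$. Hence $|P(\Psi(\alpha))|\le2\cdot\frac{20}{19}<3$, and this chart is kept.

The evaluation bound follows from (c), with $m+1$ in place of $m$. ∎

### B. Proof of Theorem 2

**Lemma B1.** Let $G$ be holomorphic on $D_{1/\kappa}$ with $|G-G(0)|\le1$. Let $P$ interpolate values that are within $16^{-nb}$ of $G$ on the grid of Algorithm 1. Then $|P-G|\le3\cdot4^{-b}$ on $D_4$.

*Proof.* By Cauchy's estimate, the Taylor polynomial $P_0$ of total degree $b$ has error at most
$$\sum_{j>b}(4\kappa)^j\le(4\kappa)^b=16^{-db}4^{-b}$$
on $D_4$. For $|z|\le4$, the moduli of the univariate Lagrange polynomials sum to at most
$$\sum_{i=0}^b\frac{5^b}{(2/b)^b\,i!\,(b-i)!}=\frac{(5b)^b}{b!}\le16^b .$$
Interpolation reproduces $P_0$. Hence $|P-P_0|\le16^{db}\big((4\kappa)^b+16^{-nb}\big)\le2\cdot4^{-b}$ on $D_4$. ∎

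**One time block.** Let $\sigma$ be a cap of level $j$. Its central trajectory, with parameter $w=0$, is real and starts on $\mathcal B_0^S$. At time $t_j$, every complex trajectory of the cap is within $\rho$ of it.

By Assumption A and Grönwall's inequality, these trajectories exist on $[t_j,t_{j+1}]$, depend holomorphically on $w$, and remain within
$$e^{b/2}2^{-b}\le1/2$$
of the central one. The same holds in each earlier block. This proves claim 2 once we know that $\mathcal C_j$ consists of caps of level $j$.

**Children are caps.** Put $G=\chi^{t_{j+1}}\circ x\circ\sigma\circ\theta$. Since $\theta(D_{1/\kappa})\subseteq D_2$, Lemma B1 applies. As $b\ge6$, it gives $|P-G|\le\rho'$ on $D_4$. For a chart $\psi$ with label $c$, Theorem 1 yields
$$|G\circ\psi-c|\le8\rho'=\rho/2\qquad\text{on }D_2 . \tag{6}$$
This is the diameter condition at $t_{j+1}$. The earlier conditions are inherited because $\theta(\psi(D_2))\subseteq D_{3/2}$.

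**Children cover their parent.** For $u\in Q$, let $c\in\rho'\mathbb Z^n$ be nearest to $P(u)$. Then $|c-P(0)|\le1+3\rho'\le2$, so this label is tried. By Theorem 1, $u\in\psi(Q)$ for one of its charts. The maps $\theta$ tile $Q$, so claim 1 follows by induction.

**Counting.** An affine map of slope $\rho/(C(1+\delta_0))$ with real center is a cap of level $0$. We may therefore take $|\mathcal C_0|\le(C(1+\delta_0)2^b)^d$.

Round simulated values to $O(b)$ fractional bits. Then $(P-c)/\rho'$ has size $\mathrm{poly}(b)$, so a cap has at most $b^C$ children with any given label.

Consider a cap of level $j$ whose branch has labels $c_1,\dots,c_j$. By (6), its central trajectory is within $\rho/2$ of $c_i$ at time $t_i$, for every $i$. That trajectory also stays within $\rho$ of one of the $N_T(\rho)$ reference trajectories of Definition 1. Given the reference trajectory, each $c_i$ is a point of $\rho'\mathbb Z^n$ within $24\rho'$ of a known point, which leaves at most $49^n$ choices. Consequently,
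$$|\mathcal C_j|\le|\mathcal C_0|\,N_T(\rho)\,\big(49^nb^C\big)^j .$$
Summing over $j\le k\le2\Gamma/b+1$ gives (2). Each cap needs $\mathrm{poly}(b)$ simulations and tries $2^{O(b)}$ labels. Both factors are absorbed by increasing $C$.

**Precision.** A cap is stored as an affine map composed with at most $k$ factors $\theta\circ\psi$. Each factor maps $D_2$ into $D_{3/2}$ and is therefore $C$-Lipschitz on $D_{7/4}$. Evaluating each factor to $p+O(k)$ bits thus gives the angle $\varphi$ to $p$ bits.

The resulting trajectory error is at most $C\delta_0e^{\Gamma}2^{-p}$, provided that this number is below $1$. Hence $p=O(\Gamma+b+\ell)$ suffices. Each evaluation takes polynomial time by Theorem 1.

**Radius.** For every $\sigma\in\mathcal C_k$ and every $\theta$, apply Lemma B1 to $\chi^t\circ x\circ\sigma\circ\theta$, with an integer $b'$ in place of $b$. Simulate $\chi^t(x_0)$ to the same accuracy, obtaining $\hat y$. Maximize $\|P(u)-\hat y\|_M$ over $Q$ by bisection on polynomial inequalities, in polynomial time.

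All real points of the caps represent states on $\mathcal B_0^S$, and together they cover it. The largest value therefore equals $\delta^\star(t)$ up to an error $C\|M\|^{1/2}4^{-b'}$.

Two trajectories at distance below $1$ approach each other at exponential rate at most $\Lambda$. Hence
$$\delta^\star(t)\ge\lambda_{\min}(M)^{1/2}\min\{1,\delta_0\}\,e^{-\Gamma}.$$
Choose $b'=\mathrm{poly}(\Gamma,\ell)$ so that the error bound is at most $(\mu-1)/2$ times this lower bound. Adding the error bound to the computed value gives a $\mu$-tight radius. ∎

### C. Proof of Theorem 3

Substituting $b$ into (2) gives (3), and (3) gives the final claim.

For the entropy bound, fix any $b_0\ge6$ and consider the caps built with parameter $b_0$. By claim 2 of Theorem 2 and the Schwarz lemma, each map $\chi^t\circ x\circ\sigma$ is $1$-Lipschitz on $Q$, for all $t\le T$. An $\varepsilon$-grid in each cap therefore shows that
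$$N_T(\varepsilon)\le(C/\varepsilon)^d\,W_{b_0}\qquad(0<\varepsilon\le1).$$
Insert $\varepsilon=2^{-b}$ into (3). Since $b=o(T)$,
$$\limsup_{T\to\infty}\frac{\log W_b}{T}\le\limsup_{T\to\infty}\frac{\log W_{b_0}}{T}\le h+C\Lambda\frac{\log b_0}{b_0}.$$
Now let $b_0\to\infty$. ∎

### D. Proofs of Theorem 4 and Proposition 6

**Trajectories that are far apart on average.** Entropy can be measured with time-averaged distances (see Gröger and Jäger 2016). We prove the form we need.

By the definition of $h_g$ and Grönwall's inequality, there is $\rho_0\in(0,1)$ with the following property. For infinitely many integers $T$, there are at least $e^{(h_g-\eta/2)T}$ trajectories, any two of which are more than $\rho_0$ apart at some integer time in $[0,T]$.

Partition a bounded set containing all trajectories into $J$ cells of diameter at most $\rho_0$. Fix one trajectory of the family, and consider those that are within $\rho_0/2$ of it at all but at most $\alpha T$ integer times. Each is determined by its exceptional times and the cells it visits at those times. Their number is at most
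$$\sum_{i\le\alpha T}\binom{T+1}{i}J^i\le e^{\eta T/2}$$
for small $\alpha>0$ and large $T$.

Greedy selection gives a set $E$ of at least $e^{(h_g-\eta)T}$ trajectories, any two of which are more than $\rho_0/2$ apart at more than $\alpha T$ integer times. During the unit interval before each such positive time, they are at least $e^{-\Lambda}\rho_0/2$ apart. Hence, for some $c\in(0,\eta/5)$ and all large $T$,
$$\int_0^T\|x(t)-x'(t)\|_2^2\,dt\ge8cT\qquad(x\ne x'\in E).$$
Say that a trajectory *hits* $x_*\in E$ if the corresponding integral is below $2cT$. By the triangle inequality, each trajectory hits at most one member. Discard the member hit by the trajectory from $x_0$, if there is one. We may assume $h_g>\eta$, since otherwise the bound is trivial.

**The systems.** Add a coordinate $y$, and start in the ball of radius $\delta_0$ about $(x_0,0)$. For $x_*\in E$ and a constant $R$, run four phases:

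1. $\dot y=1+\delta_0$ for time $1$.
2. $\dot y=-y$ for time $2cT$.
3. $\dot x=g(x)$ and $\dot y=-\|x-x_*(t)\|_2^2\,y$ for time $T$, with $t$ counted from the start of this phase.
4. $\dot y=y$ for time $2cT+\log R$.

The variable $x$ is constant outside phase 3. The family also contains a *null system*, which has $\dot y=-2cy$ in phase 3. All states are bounded independently of $T$, so property 1 holds for large $T$.

In phase 3, $y$ is exponentially small. Thus, for fixed $\rho$ and large $T$, two trajectories stay $\rho$-close if their $x$-parts do and their initial and final values of $y$ are $\rho$-close. This gives property 2.

The final radius of the null system is bounded independently of $R$, for large $T$. In the system for $x_*$, a trajectory following $x_*$ ends with $y\ge R$, whereas the central trajectory ends with $y\le1$. Choose $R$ so large that no estimate is valid for both systems.

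If a simulation does not hit $x_*$, then from phase 3 onward
$$0\le y\le R(1+2\delta_0)e^{-2cT}\le e^{-cT}.$$
The same holds in the null system, so the simulator may report $y=0$ in both.

Fix the algorithm's random bits and run it on the null system. Its $q$ simulations hit at most $q$ members of $E$. For a uniformly random $x_*$, its output is therefore unchanged with probability at least $1-q/|E|$. Success with probability $2/3$ on every system forces $q\ge|E|/3$. ∎

**Proof of Proposition 6.** Start $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in the unit ball and keep $x$ constant. Run $\dot y=-y$ for time $T$, then
$$\dot y=\mathrm{ReLU}\big(4e^{-T}-\|x-x_*\|_1\big)$$
for time $1$, and then $\dot y=y$ for time $T$. Two trajectories whose initial and final states are $\rho$-close stay $\rho$-close, which gives the bound on $N_{2T+1}$.

There are $\Omega(e^{(n-1)T})$ choices of $x_*$ in the unit ball whose bumps have disjoint supports avoiding $0$. Each has final radius at least $4$, whereas the system with no bump has radius $1$. A simulation detects at most one of these bumps, and the preceding argument applies. ∎

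### E. Proof of Theorem 5

The sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the standard reduction from 3-SAT to Subset Sum give the following. For some integer constant $\beta$, the Exponential Time Hypothesis excludes time $2^{o(N)}$ for this problem: given positive integers $a_1,\dots,a_N$ and an integer $a_0$ with
$$|a_0|+\sum_{k=1}^Na_k\le A:=2^{\beta N},$$
decide whether $\sum_{k=1}^N\epsilon_ka_k=a_0$ for some $\epsilon\in\{\pm1\}^N$.

**An arithmetic program.** The input is $u\in[-1,1]$. Set $y\leftarrow-a_0/A$ and $z\leftarrow0$. For $k=1,\dots,N$:

1. Set $s\leftarrow u$, and repeat $s\leftarrow(3s-s^3)/2$ a total of $r$ times.
2. Set $y\leftarrow y+(a_k/A)s$ and $z\leftarrow z+(1-s^2)/N$.
3. Set $u\leftarrow4u^3-3u$.

Finally, with $E=(y^2+z)/2$, set $s\leftarrow1-E$ and square repeatedly to output $(1-E)^{32A^2}$.

Choose $r=O(\log N)$ with $(3/4)^{2^r}\le10^{-4}A^{-2}$. The program has $m=O(N\log N)$ assignments, each of degree at most three with bounded coefficients. All values lie in $[-1,1]$.

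Suppose the instance has no solution. Rounding each value of $s$ to a sign changes it by at most $1-s^2$, so $|y|\ge1/A-Nz$. Hence $z\ge1/(2NA)$ or $|y|\ge1/(2A)$. In both cases $E\ge1/(8A^2)$, and the output is at most $e^{-4}<0.02$ for every input.

Suppose $\epsilon$ is a solution. The map $4u^3-3u$ sends each of $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$. Some input therefore has $\epsilon_ku\ge1/2$ at the start of every round $k$. On $[0,1]$,
$$1-\frac{3s-s^3}{2}\le\frac32(1-s)^2 .$$
So each $s$ ends within $10^{-4}A^{-2}$ of $\epsilon_k$. Then $E\le2\cdot10^{-4}A^{-2}$, and the output exceeds $0.99$.

In both cases, the input $u=0$ gives $z=1$ and an output below $0.02$.

**Running the program at a small scale.** Let $S=C_0m$ for a large integer constant $C_0$, and let $\omega=e^{-S}$. Four coordinates $X$ store $\omega$ times the registers. A fifth coordinate $W$ is spare and satisfies $|W|\le\omega^4$ between assignments.

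Start in the unit ball about $0$. For time $S$, contract the first coordinate at rate $1$ and the others at rate $4$. The first initial coordinate becomes the input $u$.

An assignment of a polynomial $q$ to register $j$ takes two phases, in which all other coordinates are constant:

1. $\dot W=\omega^3q(X/\omega)$ for time $1$.
2. $\dot W=2W$ and $\dot X_j=-4X_j$ for time $S$.

Afterward, $W$ and $X_j$ exchange roles. The first field has bounded coefficients because $\deg q\le3$. Round these to rationals with error at most $\omega^5$.

While the registers lie in $[-2,2]$, each assignment adds an error of at most $2\omega$ to the register value and multiplies earlier errors by at most a constant. The new spare coordinate is at most $2\omega^5\le\omega^4$. For large $C_0$, induction shows that all register errors stay below $0.001$. All coordinates then stay within $2\omega$ of $0$ during the program.

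Finally, expand the output coordinate at rate $1$ for time $S$. The horizon is
$$T=O(mS)=O(N^2\log^2N).$$
States and coefficients are bounded, so $\Lambda=O(1)$. The final radius is at least $0.9$ if the instance has a solution, and at most $0.1$ otherwise. A $2$-tight radius in time $\exp(o(\sqrt T/\log T))$ would therefore decide the instance in time $2^{o(N)}$.

**Counting trajectories.** If $\rho>4\omega$, two trajectories with $\rho$-close initial and final states stay $\rho$-close throughout. Hence $N_T(\rho)\le(C/\rho)^{10}$.

If $\rho\le4\omega$, use the coordinates $(X/\omega,W/\omega^4)$. In these, every assignment is $C$-Lipschitz on $[-2,2]^5$. For large $C_0$, the flow is therefore $\omega^{-1}$-Lipschitz on $\mathcal B_0$ at all times. The initial sphere has dimension four, so
$$N_T(\rho)\le\big(C/(\omega\rho)\big)^4\le(C/\rho)^8 .$$
This proves the stated bound at every resolution. ∎
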